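# Approximation of Dense-$k$-Subgraph for Small $k/n$, and Limits for Dense-$n/2$-Subgraph and the Complement of Min-Bisection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the DENSE-$k$-SUBGRAPH problem on edge-weighted graphs with $n$ nodes. For $k=n/2$, Ye and Zhang passed the ratio $\mu=k/n$ by using a strengthened semidefinite relaxation and a mixed rounding. We ask what these two devices are worth when $\mu$ is small. As $\mu\to0$ and $k\to\infty$, the strengthening doubles the worst-case ratio of the relaxation, from $(1+o(1))\mu$ to $(2+o(1))\mu$. Once non-negativity constraints are added, mixed rounding with suitable thresholds gives a randomized $(2e-o(1))\mu\ln(1/\mu)$ approximation, whose running time is a polynomial independent of $\mu$. Under the Small-Set Expansion Hypothesis, the constant $2e$ is best possible. Previously, the order $\mu\ln(1/\mu)$ was known up to constant factors, with running time $n^{\mathrm{poly}(1/\mu)}$. Under the same hypothesis, we show that the ratios 0.914 for DENSE-$n/2$-SUBGRAPH and 0.908 for the complement of MIN-BISECTION are NP-hard to achieve.

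**Key words:** Dense-$k$-subgraph; Min-bisection; Semidefinite programming; Hardness of approximation; Small-set expansion

## 1. Introduction

Let $G=(V,E)$ be an undirected graph with $n$ nodes and edge weights $w_{ij}\ge0$. For $S\subseteq V$, let $w(S)$ be the weight of the edges with both ends in $S$. Given $k\ge2$, the DENSE-$k$-SUBGRAPH problem is

$$\text{(DSP)}\qquad w^*:=\text{Maximize } w(S)\quad\text{subject to } |S|=k.$$

The complement of MIN-BISECTION is

$$\text{(CGBP)}\qquad \text{Maximize } w(S)+w(V\setminus S)\quad\text{subject to } |S|=n/2.$$

Throughout, $\mu=k/n$, $L=\ln(1/\mu)$, and $e=2.718\ldots$.

Feige and Seltser (1997) approximated (DSP) within a ratio of about $\mu$ by semidefinite programming (SDP). Srivastav and Wolf (1998) studied another SDP relaxation and showed that it cannot give more than $1/2$ when $k=n/2$. Ye and Zhang (2003) strengthened that relaxation by one constraint and mixed its solution with the identity matrix before rounding. They obtained 0.586 for $k=n/2$, and 0.602 for (CGBP).

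Halperin and Zwick (2002) improved both ratios. Wu et al. (2015) improved them again, reaching 0.8776 for (CGBP), with the SDP hierarchy methods of Raghavendra and Tan (2012) and Austrin et al. (2016). Other fixed values of $\mu$ were treated by Feige and Langberg (2001) and Han et al. (2002). For arbitrary $k$, Bhaskara et al. (2010) obtained the ratio $n^{-1/4-\epsilon}$.

The work closest to ours is that of Ghoshal and Lee (2022). They gave an $\Omega(\mu L)$ approximation of (DSP) running in time $n^{\mathrm{poly}(1/\mu)}$. They also proved that this order is optimal under the Small-Set Expansion Hypothesis (SSEH) of Raghavendra and Steurer (2010). Their two bounds differ by an unspecified constant factor.

Less is known about hardness for the two problems of Ye and Zhang. Both become trivial without the cardinality constraint, so neither inherits hardness from its unconstrained version, as MAX-BISECTION does. Under SSEH, Theorem 3.5 of Raghavendra et al. (2012) rules out approximation schemes. Kothari et al. (2019) proved a sum-of-squares gap for MIN-BISECTION which amounts to $11/12$ for (CGBP). Rashkovits (2026), relying on a recent preprint on sparsest cut, derived NP-hardness for $k=n/2$ at a ratio within $10^{-7}$ of one.

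We ask how much the strengthening and the mixed rounding gain over the ratio $\mu$ when $\mu$ is small, and whether any method can gain more. The answers are as follows.

- As $\mu\to0$ and $k\to\infty$, the strengthening improves the worst-case ratio of the relaxation by a factor $2+o(1)$ (Theorem 1).
- With non-negativity constraints added, mixed rounding and node swapping give a randomized $(2e-o(1))\mu L$ approximation as $\mu\to0$ (Theorem 2). Only one SDP of order $n+1$ is solved, so the time is polynomial even when $\mu$ tends to zero with $n$.
- Under SSEH, the ratio $2e\mu L$ is NP-hard to achieve for every fixed rational $\mu\le1/20$. So are the ratios 0.914 for DENSE-$n/2$-SUBGRAPH and 0.908 for (CGBP) (Theorem 4).

Under SSEH, the approximation threshold of (DSP) for small fixed $\mu$ is therefore $(2e+o(1))\mu L$. Our two bounds for bisections do not match the known algorithms, and we do not determine those thresholds.

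## 2. SDP relaxations of (DSP)

Our relaxations have a vector $p\in\mathbb R^n$ and a symmetric matrix $Y$ as unknowns:

$$
\begin{aligned}
\text{Maximize}\quad&\sum_{i<j}w_{ij}Y_{ij}\\
\text{subject to}\quad&\text{(a)}\quad Y\succeq pp^T,\quad Y_{ii}=p_i\ \text{ for all } i,\quad \textstyle\sum_ip_i=k,\\
&\text{(b)}\quad \textstyle\sum_{i,j}Y_{ij}=k^2,\\
&\text{(c)}\quad Y_{ij}\ge0\ \text{ for all } i,j.
\end{aligned}
$$

Let (SDP1) use (a) only, let (SDP2) use (a) and (b), and let (SDP3) use all three. Their values satisfy $w_1\ge w_2\ge w_3\ge w^*$. Note that (a) implies $0\le p_i\le1$.

Substitute $p_i=(1+X_{0i})/2$ and $Y_{ij}=(1+X_{0i}+X_{0j}+X_{ij})/4$. Then (SDP1) is the relaxation of Srivastav and Wolf, and for $k=n/2$, (SDP2) is the strengthened relaxation (17) of Ye and Zhang. Constraints of type (c) appear in Feige and Seltser (1997).

In Sections 2–4, unless stated otherwise, $o(1)$ denotes a quantity that tends to zero as $\mu\to0$ and $k\to\infty$, uniformly in the weights.

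*Node swapping* turns a set $S$ into a set $\tilde S$ of $k$ nodes. While the set is too large, it deletes a node of least weighted degree inside the set. If the set is too small, it adds arbitrary nodes. Put

$$M(S)=\max\left\{1,\frac{|S|(|S|-1)}{k(k-1)}\right\}.$$

The first part of the next lemma is due to Srivastav and Wolf (1998).

LEMMA 1. *We have $w(S)\le M(S)\,w(\tilde S)$. If $S$ is random, with $\mathrm E|S|\le k$ and $\mathrm{Var}|S|\le\sigma^2k^2$, then*

$$\mathrm E[M(S)]\le\frac k{k-1}(1+\sigma)^2.$$

*Proof.* A deletion from a set of $s$ nodes keeps at least a fraction $(s-2)/s$ of its weight. Multiplying these fractions proves the first part. For the second, let $\Delta=\big||S|-\mathrm E|S|\big|$. Then $M(S)\le(k+\Delta)^2/(k(k-1))$ and $\mathrm E[\Delta^2]\le\sigma^2k^2$. □

Let $Q(x)=\sum_{i<j}w_{ij}x_ix_j$ and $\kappa=\frac k{k-1}(1+k^{-1/2})^2=1+o(1)$.

LEMMA 2. *For every $x\ge0$,*

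$$Q(x)\le\kappa w^*\max\{\|x\|_1/k,\ \|x\|_\infty\}^2.$$

*Proof.* By scaling, assume that the maximum is one. Put each node $i$ into $S$ independently with probability $x_i$. Then $Q(x)=\mathrm E[w(S)]$, and both $\mathrm E|S|$ and $\mathrm{Var}|S|$ are at most $k$. Apply Lemma 1. □

We shall use the following standard identity. If $\xi,\xi'$ are jointly standard normal with correlation $r$, and $f_m,h_m$ are the coefficients of $f,h$ in the orthonormal Hermite basis, then

$$\mathrm E[f(\xi)h(\xi')]=\sum_{m\ge0}f_mh_mr^m.\tag{1}$$

THEOREM 1. *As $\mu\to0$ and $k\to\infty$, the infimum of $w^*/w_1$ over all non-zero weights is $(1+o(1))\mu$, and the infimum of $w^*/w_2$ is $(2+o(1))\mu$.*

*Proof.* The statement for (SDP1) is essentially known, and we include it for comparison. Since $Y_{ij}\le\sqrt{p_ip_j}$, Lemma 2 with $x_i=\sqrt{\mu p_i}$ gives $\mu w_1\le\kappa w^*$. On the complete graph, the solution $p_i=Y_{ij}=\mu$ gives $w^*/w_1\le(k-1)/(n-1)\le\mu$.

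Now let $(p,Y)$ be optimal for (SDP2). Put $Z=Y-pp^T$ and draw $g\sim N(0,Z)$. By (b), $\sum_ig_i=0$ almost surely. Let $\sigma_i=\sqrt{Z_{ii}}\le1/2$ and $T=\mu^{-1/4}$, and define

$$x_i=\min\{\max\{g_i,0\},T\sigma_i\},\qquad x_i'=\min\{\max\{-g_i,0\},T\sigma_i\}.$$

If $\sigma_i>0$, then $x_i-x_i'=\sigma_if(g_i/\sigma_i)$, where $f$ is truncation to $[-T,T]$. The function $f$ is odd, and its first Hermite coefficient is $f_1=\Pr(|\xi|\le T)=1-o(1)$. The vectors $x$ and $x'$ have the same law. Thus, when $Z_{ij}>0$, identity (1) gives

$$2\,\mathrm E[x_ix_j]\ge\mathrm E[(x_i-x_i')(x_j-x_j')]\ge f_1^2Z_{ij}.$$

When $Z_{ij}\le0$, the inequality $2\,\mathrm E[x_ix_j]\ge f_1^2Z_{ij}$ is trivial.

Since $g$ sums to zero, $\|x\|_1\le\|g\|_1/2$. Moreover, $\mathrm E\|g\|_1^2\le n\,\mathrm{trace}(Z)\le nk$ and $\|x\|_\infty\le T/2$. By Lemma 2,

$$w_2\le Q(p)+\frac2{f_1^2}\mathrm E[Q(x)]\le\kappa w^*\left(1+\frac{\mu^{-1}+T^2}{2f_1^2}\right)=\frac{1+o(1)}{2\mu}\,w^*.$$

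For the converse, let $n'=2\lfloor n/2\rfloor$ and $\mu'=k/n'$. Take two disjoint cliques of $n'/2$ nodes, and an isolated node if $n$ is odd. Let $v$ equal $1$ on one clique, $-1$ on the other, and $0$ on the isolated node. Then $p_i=\mu'|v_i|$ and $Y=pp^T+\mu'(1-\mu')vv^T$ satisfy (a) and (b), with value $k(n'-2)/4$. Since $w^*\le k(k-1)/2$, we get $w^*/w_2\le2(k-1)/(n'-2)=(2+o(1))\mu$. □

## 3. Approximation of (DSP)

We now round (SDP3). Let $\varphi$ be the standard normal density and let $\Psi(x)=\int_x^\infty\varphi$. Assume that $\mu$ is below a sufficiently small absolute constant. Define $t$, $\epsilon$ and $\theta$ by

$$\Psi(t)=\mu,\qquad\epsilon=L^{-1/3},\qquad\theta=1-\epsilon.$$

The method has the same three steps as that of Ye and Zhang. Mixing with the identity goes back to Nesterov (1998), Zwick (1999) and Ye (2001). Kindler et al. (2016) used high Gaussian thresholds to gain a logarithmic factor for constraint satisfaction problems. What we add is the choice of thresholds and a sharp analysis.

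**1. SDP solving:** Find an optimal solution $(p,Y)$ of (SDP3), and put

$$C=\theta Y+(1-\theta)\mu I,\qquad s_i=C_{ii}/\mu,\qquad t_i=\sqrt{t^2-\ln s_i}.$$

Perform the next two steps $n^4$ times independently, and return the heaviest set found.

**2. Randomized rounding:** Draw $u\sim N(0,C)$ and let $S=\{i:u_i\ge t_i\sqrt{C_{ii}}\}$.

**3. Node swapping:** Turn $S$ into $\tilde S$. □

As is customary, we ignore the arbitrarily small numerical errors in solving the SDP and in sampling.

The analysis uses the standard bounds

$$\frac{x}{1+x^2}\varphi(x)\le\Psi(x)\le\frac{\varphi(x)}x\qquad(x>0),\tag{2}$$

and the fact that $\Psi(x)e^{x^2/2}$ is decreasing on $\mathbb R$. By (2), $t^2=(2+o(1))L$. The numbers $s_i$ lie in $[\epsilon,1/\mu]$ and have average one. Writing $q_i=\Psi(t_i)=\Pr(i\in S)$, we therefore have, for small $\mu$,

$$0.7t\le t_i\le1.1t,\qquad\varphi(t_i)=\sqrt{s_i}\,\varphi(t),\qquad q_i\le2\mu\sqrt{s_i}.\tag{3}$$

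For $i\ne j$, the correlation of $u_i$ and $u_j$ is

$$r_{ij}=\frac{\theta Y_{ij}}{\mu\sqrt{s_is_j}}\ge0.\tag{4}$$

## 4. Analysis of the approximation of (DSP)

Let $\Pi_r(a,b)=\Pr(\xi\ge a,\ \xi'\ge b)$, where $\xi,\xi'$ are jointly standard normal with correlation $r$. The derivative of $\Pi_r(a,b)$ in $r$ is the joint density at $(a,b)$ (Plackett, 1954). In particular, $\Pi_r$ increases with $r$.

LEMMA 3. *As $a,b\to\infty$ with $1/2\le a/b\le2$, we have, uniformly in $0\le r\le1$,*

$$\Pi_r(a,b)\ge(e-o(1))\,r\,\varphi(a)\varphi(b).$$

*Proof.* Let $r_0=(ab)^{-1/2}$, and first suppose that $r\le r_0$. Conditioning on $\xi$ gives $\Pi_r(a,b)\ge\Psi(a)\Psi(c)$, where $c=(b-ra)/\sqrt{1-r^2}$. Since $a^2+b^2\le\frac52ab$,

$$b^2-c^2=\frac{2rab-r^2(a^2+b^2)}{1-r^2}\ge2rab\left(1-\tfrac54r\right)\ge0.$$

Hence $c\le b$, and $\Psi(c)\ge\Psi(b)e^{(b^2-c^2)/2}$. Using $e^x\ge ex$, we obtain

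$$\frac{\Pi_r(a,b)}{\Psi(a)\Psi(b)}\ge\exp\left(rab\left(1-\tfrac54r\right)\right)\ge e\,rab\left(1-\tfrac54r_0\right).$$

For $r\ge r_0$, the left side is at least its value at $r_0$. That value is at least $\exp(\sqrt{ab}-5/4)$, which exceeds $e\,ab$ when $ab$ is large. In both cases the lemma follows from (2). □

LEMMA 4. *The set $S$ satisfies $\mathrm E[w(S)]\ge(2e-o(1))\mu L\,w_3$.*

*Proof.* By Lemma 3, (3) and (4),

$$\Pr(i,j\in S)\ge(e-o(1))\,r_{ij}\,\varphi(t_i)\varphi(t_j)=(e-o(1))\,\theta\,\frac{\varphi(t)^2}\mu\,Y_{ij}.$$

By (2), $\varphi(t)^2\ge\mu^2t^2=(2+o(1))\mu^2L$. Multiply by $w_{ij}$ and sum. □

Next we control the size of $S$. This is where constraint (b) and the mixing are used.

LEMMA 5. *For sufficiently small $\mu$, we have $\mathrm E|S|\le k$ and $\mathrm{Var}|S|\le k+2\sqrt\epsilon\,k^2$.*

*Proof.* The function $q(s)=\Psi(\sqrt{t^2-\ln s})$ has derivative

$$q'(s)=\frac{\varphi(t)}{2\sqrt{s(t^2-\ln s)}}.$$

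On $[\epsilon,1/\mu]$ we have $t^2-\ln s>1$, so $q'$ decreases and $q$ is concave. Thus $\mathrm E|S|=\sum_iq(s_i)\le nq(1)=k$.

Let $c_{im}$ be the Hermite coefficients of the indicator of $[t_i,\infty)$. Put

$$a_i^2=\frac{\theta p_i}{\mu s_i}=1-\frac\epsilon{s_i},\qquad B_i=\sum_{m\ge1}c_{im}^2a_i^{2(m-1)},$$

where $a_i\ge0$ and $0^0=1$. We claim that

$$B_i\le2\sqrt\epsilon\,\mu s_i.\tag{5}$$

If $s_i\ge1/\epsilon$, this follows from $B_i\le q_i\le2\mu\sqrt{s_i}$. Otherwise, $a_i^2\le r:=1-\epsilon^2$. If two variables both exceed $t_i$, then their sum exceeds $2t_i$. Together with (1), this gives

$$rB_i\le\Pi_r(t_i,t_i)\le\Psi\left(t_i\sqrt{2/(1+r)}\right)\le q_i\exp(-\epsilon^2t_i^2/4).$$

For small $\mu$ we have $\epsilon^2t_i^2\ge L^{1/3}/2$, and the exponential is at most $r\epsilon$. Hence $B_i\le2\epsilon\mu\sqrt{s_i}$. Since $s_i\ge\epsilon$, this proves (5).

Because $Y\succeq0$, we have $0\le r_{ij}\le a_ia_j$ for $i\ne j$. By (1), the Cauchy–Schwarz inequality, (4) and (5), the covariance of the events $i\in S$ and $j\in S$ is

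$$\sum_{m\ge1}c_{im}c_{jm}r_{ij}^m\le r_{ij}\sqrt{B_iB_j}\le2\sqrt\epsilon\,Y_{ij}.$$

By (b), these terms sum to at most $2\sqrt\epsilon\,k^2$. The diagonal terms sum to at most $k$. □

We can now prove the second main result.

THEOREM 2. *As $\mu\to0$ and $k\to\infty$, the method of Section 3 returns, with probability at least $1-e^{-n}$, a set of $k$ nodes of weight at least*

$$(2e-o(1))\,\mu\ln(1/\mu)\,w_3.$$

*Consequently, (DSP) has a randomized polynomial-time algorithm with ratio $(2e-o(1))\mu\ln(1/\mu)$ as $\mu\to0$, uniformly in $k\ge2$.*

*Proof.* Assume that $w(V)>0$. Put $\bar w=\mathrm E[w(S)]$ and $\bar M=\mathrm E[M(S)]$. Lemmas 1 and 5 give $\bar M=1+o(1)$. In the manner of Frieze and Jerrum (1997), consider

$$z=w(S)-\theta\,\frac{\bar w}{\bar M}\,M(S).$$

We have $\mathrm E[z]=\epsilon\bar w$ and $z\le w(V)$. By Lemma 4, $\bar w\ge\mu Lw^*\ge\mu L\,w(V)/n^2$. Hence $\Pr(z\ge0)\ge\epsilon\bar w/w(V)\ge n^{-3}$. With probability at least $1-e^{-n}$, some trial has $z\ge0$. In that trial,

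$$w(\tilde S)\ge\frac{w(S)}{M(S)}\ge\frac{\theta\bar w}{\bar M}\ge(2e-o(1))\mu L\,w_3.$$

For the last statement, use this method when $k>1/(6\mu L)$, a bound that tends to infinity as $\mu\to0$. Otherwise, take $k$ nodes that include the ends of the $\lfloor k/2\rfloor$ heaviest edges. This gives a ratio of at least $\lfloor k/2\rfloor/\binom k2\ge1/k\ge6\mu L>2e\mu L$. □

## 5. Reduction from small-set expansion

Consider a regular graph on a set $U$ of $N$ nodes, with random walk matrix $P$. Means, norms and inner products of functions on $U$ and its powers refer to the uniform measure.

**SSEH** (Raghavendra and Steurer, 2010). *For every $\eta>0$ there is $\delta>0$ for which it is NP-hard to distinguish the following cases.*

- YES: *some $A\subseteq U$ with $|A|=\delta N$ has $\langle1_A,P1_A\rangle\ge(1-\eta)\delta$.*
- NO: *every $A\subseteq U$ with $|A|=\delta N$ has $\langle1_A,P1_A\rangle\le\eta\delta$.*

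We may assume that $\delta N$ is an integer and is at least 2.

Our reduction is a simplified form of that of Raghavendra et al. (2012), and the analysis of the NO case follows their plan. Their YES solution partitions the graph by decoding a symbol, which loses a factor two in the noise parameter. We omit the symbols and ask only whether a sample of nodes meets $A$. For small blocks, this loses nothing to first order.

Fix rationals $\alpha,\rho\in(0,1)$. Let $\beta,\zeta$ be small positive rationals, with $1/\beta$ an integer. Put

$$\lambda=\ln(1/\alpha),\qquad R=\lceil\lambda/(\beta\delta)\rceil.$$

Let $D$ be the walk on $U$ that moves to a uniform node with probability $\zeta$ and otherwise stays put. It is symmetric and commutes with $P$. For $b\in U^R$ and $y\in\{0,1\}^R$, let $[b,y]$ be the multiset $\{b_j:y_j=1\}$. Generate a pair of multisets as follows.

1. Choose $a\in U^R$ uniformly. Obtain $b$ and $b'$ from $a$ by two independent steps of $(PD)^{\otimes R}$.
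2. Choose independent bits $y_j$ of mean $\beta$. Independently for each $j$, let $y_j'=y_j$ with probability $\rho$, and otherwise let $y_j'$ be a fresh bit of mean $\beta$.
3. Output $[b,y]$ and $[b',y']$. □

The two multisets have the same law. For a function $F$ from multisets to $[0,1]$, write

$$\bar F=\mathrm E[F([b,y])],\qquad\Lambda(F)=\mathrm E[F([b,y])F([b',y'])].$$

LEMMA 6. *Let $\gamma>0$, and let $\beta,\zeta,\eta$ be sufficiently small in terms of $\alpha,\rho,\gamma$. In the YES case, some $\{0,1\}$-valued $F$ has $|\bar F-\alpha|\le\gamma$ and $\Lambda(F)\ge\alpha^{2-\rho}-\gamma$.*

*Proof.* Let $F$ be the indicator of the multisets disjoint from $A$. Then $\bar F=(1-\beta\delta)^R$. For each $j$, we have $\Pr(y_j=y_j'=1)\ge\rho\beta$ and

$$\Pr(b_j,b_j'\in A)=\|PD1_A\|^2\ge\langle1_A,PD1_A\rangle^2/\delta\ge(1-\zeta)^2(1-\eta)^2\delta.$$

Inclusion–exclusion in each coordinate gives

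$$\Lambda(F)\ge\left(1-2\beta\delta+\rho(1-\zeta)^2(1-\eta)^2\beta\delta\right)^R.$$

As $\beta,\zeta,\eta\to0$, we have $\beta\delta\to0$ and $R\beta\delta\to\lambda$, uniformly in $\delta\le1$. The two expressions therefore tend to $\alpha$ and $\alpha^{2-\rho}$. □

## 6. Analysis of the reduction

We first extend the NO condition from sets to functions.

LEMMA 7. *In the NO case, let $K\ge1$, and let $h,h':U\to[0,1]$ have means at most $K\delta$. Then $\langle h,Ph'\rangle\le6K^2\eta\delta$.*

*Proof.* Put $x=(h+h')/(2K)$ and $m=\delta N$. Form a set $B$ by including each $v\in U$ independently with probability $x(v)$. Since $P$ is symmetric and non-negative,

$$\langle h,Ph'\rangle\le2K^2\langle x,Px\rangle\le2K^2\,\mathrm E\langle1_B,P1_B\rangle.$$

By enlarging $B$ to $m$ nodes, or passing to a random subset of $m$ nodes, we obtain

$$\langle1_B,P1_B\rangle\le\eta\delta\max\left\{1,\frac{|B|(|B|-1)}{m(m-1)}\right\}.$$

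Since $\mathrm E[|B|(|B|-1)]\le m^2$ and $m\ge2$, the maximum has expectation at most 3. □

Fix $F$. Define functions on $\{0,1\}^R$, with the product measure of mean $\beta$, by

$$f_b(y)=F([b,y]),\qquad g_a(y)=\mathrm E[f_b(y)\mid a],$$

where the last expectation is over $b$ only. Then

$$\Lambda(F)=\mathrm E_a\mathrm E_{y,y'}[g_a(y)g_a(y')].\tag{6}$$

LEMMA 8. *The function $a\mapsto\mathrm E_y[g_a(y)]$ has mean $\bar F$ and variance at most $\beta$.*

*Proof.* For fixed $y$, let $\sum_TF_{y,T}$ be the orthogonal (Efron–Stein) decomposition of the function $b\mapsto F([b,y])$ on $U^R$. Here $T$ ranges over the sets of coordinates. The component $F_{y,T}$ vanishes unless $y_j=1$ for all $j\in T$. By the Cauchy–Schwarz inequality,

$$\|\mathrm E_yF_{y,T}\|^2\le\beta^{|T|}\,\mathrm E_y\|F_{y,T}\|^2.$$

Summing over $T\ne\emptyset$ shows that $b\mapsto\mathrm E_y[f_b(y)]$ has variance at most $\beta$. Applying $(PD)^{\otimes R}$ preserves its mean and does not increase its variance. □

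For $f:\{0,1\}^R\to[0,1]$, let $\hat f(T)$ be its coefficients in the orthonormal product basis for our measure. Put

$$\mathrm{Inf}_j^d(f)=\sum_{T\ni j,\ |T|\le d}\hat f(T)^2.$$

These numbers lie in $[0,1]$, are convex in $f$, and have sum over $j$ at most $d$.

LEMMA 9. *In the NO case, let $d\ge1$, $\tau>0$ and $K=\max\{1,d\beta/(\zeta\lambda)\}$. Then*

$$\Pr_a\left(\max_j\mathrm{Inf}_j^d(g_a)>\tau\right)\le6K^2\tau^{-2}(\lambda/\beta+1)\,\eta.$$

*Proof.* Call functions $\psi_1,\dots,\psi_R:U^R\to[0,1]$ *admissible* if their sum is at most $d$ and permuting the coordinates of the argument permutes their values in the same way. For such a family and any fixed $a_2,\dots,a_R$, we claim that

$$\mathrm E_{a_1}\left[(D^{\otimes R}\psi_1)(a)\right]\le\frac d{\zeta R}\le K\delta.\tag{7}$$

In this expectation, the first coordinate of the argument of $\psi_1$ is uniform. So are the $\ell$ other coordinates that $D$ resamples. Given their positions, these $\ell+1$ coordinates are exchangeable, so the conditional mean of $\psi_1$ is at most $d/(\ell+1)$. The number $\ell$ is binomial with parameters $R-1$ and $\zeta$, so $\mathrm E[1/(\ell+1)]\le1/(\zeta R)$. This proves (7).

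Let $I_j(b)=\mathrm{Inf}_j^d(f_b)$. Since $F$ depends only on a multiset, the families $(I_j)$ and $(P^{\otimes R}I_j)$ are admissible. Put $J_j=(DP)^{\otimes R}I_j$. By convexity, $\mathrm{Inf}_j^d(g_a)\le J_j(a)$. By symmetry and Markov's inequality, the probability in the lemma is at most $R\tau^{-2}\|J_1\|^2$. Now

$$\|J_1\|^2=\langle J_1,\ P^{\otimes R}D^{\otimes R}I_1\rangle.$$

Condition on coordinates $2,\dots,R$ at both ends of the step $P^{\otimes R}$. The right side becomes an average of terms $\langle h,Ph'\rangle$, where $h$ is a restriction of $J_1$ and $h'$ is a restriction of $D^{\otimes R}I_1$. By (7), both have mean at most $K\delta$. Lemma 7 gives $\|J_1\|^2\le6K^2\eta\delta$. Finally, $R\delta\le\lambda/\beta+1$. □

For $s\in[0,1]$, let $\Gamma_\rho(s)=\Pi_\rho(x,x)$, where $\Psi(x)=s$. This function is 2-Lipschitz. We use the Majority Is Stablest theorem in the following form (Mossel et al., 2010, Theorem 4.4).

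*For all $\beta,\rho\in(0,1)$ and $\gamma>0$, there are $d\ge1$ and $\tau>0$, independent of $R$, such that every $f:\{0,1\}^R\to[0,1]$ with $\max_j\mathrm{Inf}_j^d(f)\le\tau$ satisfies*

$$\mathrm E[f(y)f(y')]\le\Gamma_\rho(\mathrm E f)+\gamma.\tag{8}$$

THEOREM 3. *Assume SSEH. Fix rationals $\alpha,\rho\in(0,1)$ and a number $\gamma>0$. Given an edge-weighted graph on $n$ nodes, with $\alpha n$ an integer, it is NP-hard to distinguish the following cases.*

- YES: *some $S$ with $|S|=\alpha n$ has $w(S)\ge\alpha^{2-\rho}-\gamma$ and $w(V\setminus S)\ge1-2\alpha+\alpha^{2-\rho}-\gamma$.*
- NO: *every $S\subseteq V$ has $w(S)\le\Gamma_\rho(|S|/n)+\gamma$.*

*Proof.* Let $\gamma'=\gamma/6$, and choose the constants in the following order.

1. Choose $\beta,\zeta$ small enough for Lemma 6 with error $\gamma'$, and with $2\sqrt\beta\le\gamma'$.
2. Choose $d,\tau$ so that (8) holds with error $\gamma'$.
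3. Choose $\eta$ small enough for Lemma 6, and so that the bound in Lemma 9 is at most $\gamma'$.
4. Take $\delta$ from SSEH. This fixes the constant $R$.

In the NO case, (6), (8) and Lemmas 8 and 9 give $\Lambda(F)\le\Gamma_\rho(\bar F)+3\gamma'$ for every $F$.

To build the graph, fix an integer $c\ge1/\gamma'$ with $\alpha c$ an integer, and let $n=c(N/\beta)^R$. A multiset of probability $\nu>0$ is represented by $\nu n$ nodes; this number is an integer and is at least $c$. Generate a pair of multisets as in Section 5, and choose independently a uniform representative of each. For $i\ne j$, let $w_{ij}$ be the probability of obtaining the unordered pair $\{i,j\}$. The construction takes polynomial time.

Each chosen node is uniform in $V$, and the two coincide with probability at most $1/c$. Given $S$, let $F$ assign to each multiset the fraction of its representatives that lie in $S$. Then

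$$\bar F=|S|/n,\qquad\Lambda(F)-\gamma'\le w(S)\le\Lambda(F).$$

This proves the NO statement.

In the YES case, take $F$ from Lemma 6 and let $S$ be the corresponding set. Since $\Lambda(1-F)=1-2\bar F+\Lambda(F)$, both weight bounds hold with error $4\gamma'$. Moving at most $\gamma'n$ nodes makes $|S|=\alpha n$ and changes each weight by at most $2\gamma'$. □

## 7. Limits on the approximation of (DSP) and (CGBP)

We need two facts about $\Gamma_\rho$. Gaussian hypercontractivity (Nelson, 1973) gives

$$\Gamma_\rho(s)\le s^{2/(1+\rho)}.\tag{9}$$

Integrating the formula of Plackett from $\rho$ to $1$, with $\omega=\arccos\rho$ and $\Psi(x)=s$, gives

$$\Gamma_\rho(s)=s-\frac1{2\pi}\int_0^\omega\exp\left(-\frac{x^2}{1+\cos\phi}\right)d\phi\ \le\ s-\frac\omega{2\pi}\exp\left(-\frac{x^2\tan(\omega/2)}\omega\right),\tag{10}$$

where the last step is Jensen's inequality. Our final result comes from three choices of parameters in Theorem 3.

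THEOREM 4. *Assume SSEH. On edge-weighted graphs, it is NP-hard to achieve:*

1. *the ratio $2e\mu\ln(1/\mu)$ for (DSP) with $k=\mu n$, for any fixed rational $0<\mu\le1/20$;*
2. *the ratio 0.914 for DENSE-$n/2$-SUBGRAPH;*
3. *the ratio 0.908 for the complement of MIN-BISECTION.*

*Proof.* In each case we show that, with $\gamma$ omitted, the NO value divided by the YES value is strictly below the stated ratio. It then suffices to take $\gamma$ small.

1. Take $\alpha=1-\mu$. In the YES case, $V\setminus S$ has $k$ nodes. By Bernoulli's inequality, its weight is at least
$$2\mu-1+(1-\mu)^{2-\rho}\ge\rho\mu.$$
By (9), the NO value is at most $\mu^{2/(1+\rho)}$. At $\rho=1/(2L)$,
$$\frac{\mu^{2/(1+\rho)}}{\rho\mu}<\frac{\mu^{2-2\rho}}{\rho\mu}=2e\mu L.$$
The left side remains below $2e\mu L$ for a nearby rational $\rho$.

2. Take $\alpha=1/2$ and $\rho=5/6$. The YES value is at least $2^{-7/6}>0.4454$. By (10), the NO value is at most $\frac12-\frac1{2\pi}\arccos\frac56<0.4068$. The quotient is below 0.914.

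3. Take $\alpha=5/8$ and $\rho=7/9$, and add $n/4$ isolated nodes. Each side of a bisection now has $5n/8$ nodes. In the YES case, $S$ is one side of a bisection of value at least
$$1-2\alpha+2\alpha^{11/9}>0.876.$$
In the NO case, any bisection splits the original nodes into fractions $s$ and $1-s$, with $3/8\le s\le5/8$. If $\Psi(x)=s$, then $|x|<0.319$. Here $\omega>0.6796$ and $\tan(\omega/2)=1/\sqrt8$. By (10), the value of the bisection is at most
$$\Gamma_\rho(s)+\Gamma_\rho(1-s)\le1-\frac{0.6796}\pi\exp\left(-\frac{0.319^2}{0.6796\sqrt8}\right)<0.795.$$
The quotient is below 0.908. □
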